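\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BY}{\mathbb{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\endpf{\hfill $\Box$ \vskip0.5cm}
\def\proof{\noindent{\it Proof.\ }}

\begin{document}

\title{Random Partitions without Growth Rules\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\noindent
The Chinese Restaurant Process builds the Young diagram of a random permutation one cell at a time. We ask whether uniformly random $d$-dimensional Young diagrams can be built in the same way, and show that they cannot once $d$ exceeds an absolute constant. In these dimensions, however the uniform distributions on diagrams with $n=1,2,\ldots$ cells are coupled, almost surely infinitely many of the transitions $n\to n+1$ delete at least $n^{1-4/d}$ cells. In particular, the lattice of diagrams fails the normalised matching property at infinitely many ranks. The obstruction is a flat facet of the random diagram, which can only advance by leaps. By contrast, when the size is randomised, growth by single cells in continuous time is possible in every dimension.
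\end{abstract}

\section{Introduction}

A classical way to study a random combinatorial structure is to grow it. One looks for a rule that adds one element at a time, so that after $n$ steps the structure has a prescribed distribution. The best known example is the Chinese Restaurant Process (CRP) for permutations. Each step of the CRP adds one cell to the Young diagram of the cycle lengths.

Gnedin and Stark \cite{GS} study the paths of this process by viewing the cycle counts as a tandem of queues. They pass from the discrete growth rule to a continuous-time model of random size, an operation they call pascalisation. For the CRP the two models have the same jump chain. This suggests a converse question. If a structure of random size can be grown cell by cell in continuous time, can its fixed-size versions be grown in discrete time?

The most basic test case is the uniform distribution on Young diagrams. For ordinary partitions, the question whether this distribution has a growth rule is attributed to Pittel (see \cite{Pittel} for the model). The question makes equal sense for diagrams of any dimension $d$, where $d=2,3,4$ correspond to ordinary, plane and solid partitions. Its analogue for trees has been well studied. Luczak and Winkler \cite{LW} grow uniform subtrees of a regular tree, Fleurat \cite{Fleurat} grows conditioned Galton--Watson trees with log-concave offspring distribution, and Janson \cite{Janson} gives an offspring distribution for which growth fails at a small size.

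We will show that for $d\geq d_0$, where $d_0$ is an absolute constant, uniform diagrams have no growth rule. The failure cannot be repaired by starting from a large size, or by allowing many cells to be rearranged at each step. In every process whose $n$th state is a uniform diagram with $n$ cells, almost surely infinitely many steps delete at least $n^{1-4/d}$ cells (Theorem \ref{main}). The model of random size, on the other hand, can be grown cell by cell for every $d$ (Theorem \ref{cont}). Thus the converse question has a negative answer. We do not compute $d_0$, and make no assertion about discrete growth rules in low dimensions.

The reason for the failure is geometric. For $d=2,3$ the limit shape of the uniform diagram is curved where it meets the main diagonal \cite{Vershik, CK}. For $d\geq d_0$ we find instead a facet orthogonal to the diagonal (Theorem \ref{facet}). The facet has to move outwards as $n$ increases, but the states through which it could do so gradually are very improbable. Such nucleation barriers are familiar in the physics of crystals \cite{MR}, and the abrupt formation of layers has been proved for an effective model by Ioffe and Shlosman \cite{IS}.

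No product formula is available for $d\geq4$, so we use a Peierls argument. The boundary of a diagram is a stepped surface of the kind introduced in \cite{LMN}. The scheme of shifting the interior of a contour, and of replacing the contour by an approximation, is due to Sapozhenko \cite{Sap} and Galvin and Kahn \cite{GK}; Peled \cite{Peled} developed it for Lipschitz functions on $\BZ^d$. The arguments for $\BZ^d$ use the fact that every edge of a contour has an endpoint incident to many other edges of the contour. This is false for our surfaces, and we obtain the first approximation by a different method, based on sampling and smoothing with a random walk.

\section{Background}

The points of $\BZ^d$ are called {\it cells}. They are ordered coordinatewise, and the words `above' and `below' refer to this order, equality being allowed. The unit vectors are $e_1,\ldots,e_d$, and the {\it level} of a cell is $\ell(x):=x_1+\cdots+x_d$.

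A {\it diagram} is a finite subset $\pi$ of $\BZ_+^d=\{0,1,\ldots\}^d$ which contains, with each of its cells, all cells of $\BZ_+^d$ below it. The cells of
$$V=V(\pi):=\BZ_+^d\setminus\pi$$
are {\it vacant}. A cell above a vacant cell is vacant. Cells outside $\BZ_+^d$ are not counted as vacant. We write $h(\pi)$ for the lowest level of a vacant cell.

Let $\BY_n$ be the set of diagrams with $n$ cells, and let $p(n):=|\BY_n|$. Adding a cell on the first axis is injective, so $p(n)$ is nondecreasing. By a theorem of Bhatia, Prasad and Arora \cite{BPA}, for every $d\geq2$
\begin{equation}\label{order}
c\,n^{1-1/d}\leq \log p(n)\leq C\,n^{1-1/d},\qquad n\geq2.
\end{equation}
Throughout, $c$ and $C$ are positive constants which depend only on $d$ and may change from line to line.

A {\it growth step} at rank $n$ is a coupling of the uniform distributions on $\BY_n$ and $\BY_{n+1}$ under which the first diagram is contained in the second. By the max-flow min-cut theorem, a growth step exists if and only if the {\it normalised matching property}
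\begin{equation}\label{NMP}
\frac{|\nabla{\cal S}|}{p(n+1)}\geq\frac{|{\cal S}|}{p(n)}\qquad{\rm for~all~}{\cal S}\subset\BY_n
\end{equation}
holds, where $\nabla{\cal S}$ is the set of diagrams obtained by adding a cell to a member of $\cal S$.

We shall use three standard counting facts. First,
\begin{equation}\label{binom}
\sum_{j\leq a}\binom{b}{j}\leq (eb/a)^a,\qquad 0<a\leq b.
\end{equation}
Second, a graph with degrees at most $\Delta$ has at most $(e\Delta)^s$ connected sets of $s$ vertices containing a given vertex. Third, by the Loomis--Whitney inequality \cite{LoW}, a finite subset of $\BZ^{d-1}$ which meets at most $b$ lines in each coordinate direction has at most $b^{(d-1)/(d-2)}$ points.

Until Section \ref{ctime} we assume that $d\geq d_0$, where $d_0$ is a sufficiently large absolute constant.

\section{Ratios of the partition numbers}

The Peierls argument will compare diagrams of size $n$ with somewhat larger ones. For this we need a bound on $p(n+v)/p(n)$ valid for every large $n$. Put
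$$k_n:=\frac{n^{1-1/d}}{\log n}.$$

\begin{lemma}\label{ratio}
For all sufficiently large $n$ and all $v\geq0$,
$$p(n+v)\leq p(n)\exp\left(Cv\,k_n^{-1/(d+1)}\right).$$
\end{lemma}

\proof Delete from a diagram of size $n+v$ its last $v\geq1$ cells in the lexicographic order. What remains is a diagram of size $n$; let $z$ be its last cell. Classify the deleted cells by the first coordinate in which they differ from $z$. Each of the $d$ classes is a translate of a diagram, by a vector determined by $z$. Hence by (\ref{order})
\begin{equation}\label{subadd}
\frac{p(n+v)}{p(n)}\leq\Big(\sum_{u=0}^v p(u)\Big)^d\leq\exp(Cv^{1-1/d}).
\end{equation}

Next we show that $r_n:=p(n+1)/p(n)$ cannot decrease quickly, using the device of Kesten \cite{Kesten}. Let $a(\pi)$ and $b(\pi)$ be the numbers of cells which can be added to and removed from $\pi$, respectively. Adding a cell changes either number by at most $d$, and $a(\pi)\leq dn$ on $\BY_n$. A diagram in $\BY_n$ is determined by its removable cells, which lie in $[0,n)^d$. So if $c$ is small, all but at most $\sqrt{p(n)}$ diagrams in $\BY_n$ satisfy $b\geq ck_n$. Put $\xi:=a/(b+2d)$ for the diagrams with $b\geq ck_n$, and $\xi:=0$ for the others.

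Summing over the cells $x,y$ which can be added in succession, we have
$$p(n+1)=\sum_{\pi\in\BY_n}\sum_x\frac1{b(\pi\cup\{x\})},\qquad
p(n+2)=\sum_{\pi\in\BY_n}\sum_{x,y}\frac1{b(\pi\cup\{x\})\,b(\pi\cup\{x,y\})}.$$
With expectation taken over the uniform distribution on $\BY_n$, this gives
$$r_n\leq\Big(1+\frac{C}{k_n}\Big)\BE\xi+\frac1{k_n},\qquad
r_nr_{n+1}\geq\BE\xi^2-\frac{C}{k_n}\,\BE\xi.$$
Since $r_n\geq1$ and $\BE\xi^2\geq(\BE\xi)^2$, it follows that $\log r_{n+1}\geq\log r_n-C/k_n$.

The sequence $k_n$ is eventually increasing. Iterating the last inequality and comparing with (\ref{subadd}), we get
$$v\log r_n-Cv^2/k_n\leq Cv^{1-1/d}.$$
The choice $v=\lceil k_n^{d/(d+1)}\rceil$ yields $\log r_n\leq Ck_n^{-1/(d+1)}$. The lemma follows by summing this bound over consecutive values of $n$.
\endpf

We also record that the lowest vacant level is typically of order $n^{1/d}$.

\begin{lemma}\label{depth}
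Every $\pi\in\BY_n$ has $h(\pi)\leq dn^{1/d}$. If $c$ is small enough then, for large $n$, at most $\sqrt{p(n)}$ diagrams in $\BY_n$ have $h(\pi)\leq cn^{1/d}$.
\end{lemma}

\proof The cell $(j,\ldots,j)$ with $j=\lfloor n^{1/d}\rfloor$ is vacant, which proves the first assertion.

If $h(\pi)\leq k$ then $(k,\ldots,k)$ is vacant. So $\pi$ is the union of its $dk$ slices $\{x_i=j\}$, $1\leq i\leq d$, $0\leq j<k$. These are $(d-1)$-dimensional diagrams of total size at most $dn$. By (\ref{order}) in dimension $d-1$ and concavity, the number of such $\pi$ is at most
$$(n+1)^{dk}\exp\left(Ck^{1/(d-1)}n^{(d-2)/(d-1)}\right).$$
For $k=\lfloor\eta n^{1/d}\rfloor$ the logarithm of this is at most $(C\eta^{1/(d-1)}+o(1))\,n^{1-1/d}$. It remains to take $\eta$ small and use (\ref{order}).
\endpf

\section{Droplets and their hulls}

Fix a level $m\geq0$. Let $X$ and $Y$ be the sets of all cells of $\BZ^d$ with levels $m$ and $m+1$. Joining each $x\in X$ to $x+e_1,\ldots,x+e_d$ gives a connected $d$-regular bipartite graph $\Gamma$. Distances and neighbourhoods $N(\cdot)$ refer to $\Gamma$. Two cells of the same level are {\it linked} if they differ by some $e_i-e_j$. In $X$ or $Y$ this means that they have a common neighbour. Components of a subset of a level are taken with respect to links.

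A {\it droplet} of $\pi$ at level $m$ is a component $A$ of $V\cap X$. It is a finite set, and all cells of $N(A)$ are vacant. The set $Y\setminus N(A)$ has exactly one infinite component $H$. We call its finite components {\it holes}. The {\it hull} of the droplet is the pair $(W,G)$ of finite sets
$$G:=Y\setminus H,\qquad W:=X\setminus N(H)=\{x\in X: N(x)\subset G\},$$
and its {\it excess} is $t:=|G|-|W|$. An edge of $\Gamma$ with exactly one end in $W\cup G$ is a {\it boundary edge}, and both its ends are {\it boundary vertices}.

A few properties follow at once. We have $A\subset W$, and all neighbours of a cell in a hole belong to $W$. Therefore $G=N(W)$. A cell of $Y$ with a negative coordinate is joined to infinity through such cells, so $G\subset\BZ_+^d$. Finally, for any other droplet $A'$ at level $m$, the set $N(A')$ is connected by links and is disjoint from $N(A)$. It thus lies in a hole or in $H$, whence
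\begin{equation}\label{inout}
A'\subset W\qquad{\rm or}\qquad N(A')\subset H.
\end{equation}

\begin{lemma}\label{geom}
The hull of a droplet $A$ has the following properties.
\begin{itemize}
\item[\rm(i)] There are exactly $dt$ boundary edges, and each joins $G$ to $X\setminus W$.
\item[\rm(ii)] $t\leq d|A|$ and $|A|\leq|G|\leq t^{(d-1)/(d-2)}$.
\item[\rm(iii)] The ball of radius $10$ about any boundary vertex contains at least $d^2/2$ boundary edges. In particular, $t\geq d/2$.
\item[\rm(iv)] Any two boundary vertices are joined by a sequence of boundary vertices with consecutive distances at most $3$.
\end{itemize}
\end{lemma}

\proof (i) This follows from $N(W)=G$ and the regularity of $\Gamma$.

(ii) The set $G\setminus(W+e_d)$ has $t$ cells. Each has a neighbour outside $W$, hence lies in $N(A)$, so $t\leq d|A|$. Identify $Y$ with $\BZ^{d-1}$ using the basis $e_i-e_d$, $i<d$. On a line in direction $e_i-e_d$, the last cell $y$ of $G$ satisfies $y-e_d\in N(H)$, so it is one of these $t$ cells. Thus at most $t$ such lines meet $G$, and the Loomis--Whitney inequality applies. The bound $|A|\leq |G|$ holds since $A+e_1\subset G$.

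(iii) Let $xy$ be a boundary edge with $y\in G$. Choose a neighbour $x'\in W$ of $y$ and a neighbour $y'\in H$ of $x$. The path $x',y,x,y'$ uses at most three coordinate directions. For distinct $j,k$ outside these directions, put $u=e_j-e_k$ and consider the path
$$x'+e_j,\quad x'+u,\quad y+u,\quad x+u,\quad y'+u,\quad y'-e_k.$$
It starts in $G$ and ends in $N(H)$, so it contains a boundary edge. An inner vertex of the path determines the pair $(j,k)$, and is not an end of another such path. We therefore have at least $(d-3)(d-4)\geq d^2/2$ edge-disjoint paths, all within distance $10$ of both $x$ and $y$.

(iv) We follow Tim\'ar \cite{Timar}. Let $s_i$ denote a step up along $e_i$ followed by a step down along $e_d$. Up to backtracking, a closed walk from a vertex of $X$ is a word in $s_1,\ldots,s_{d-1}$ with all exponent sums zero. It is thus a product of conjugates of the commutators $[s_i,s_j]$, and each of these traces a hexagon. So every cycle of $\Gamma$ is a sum of hexagons modulo $2$.

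If (iv) fails, the boundary edges split into two nonempty classes such that no hexagon meets both. A hexagon contains an even number of boundary edges. Hence every hexagon, and so every cycle, contains an even number of edges of the first class. But $W\cup G$ and its complement $H\cup N(H)$ are both connected in $\Gamma$, so there is a cycle with exactly one edge from each class. This is a contradiction.
\endpf

We now describe an operation which raises the surface of the diagram by one step over the hull. The operation leaves $t$ cells whose states can be chosen freely.

\begin{lemma}\label{shift}
Let $(W,G)$ be the hull of a droplet of $\pi$, let $1\leq i\leq d$, and let $J\subset G\setminus(W+e_i)$. To these data one can assign a diagram $\pi'\supset\pi$ of size $|\pi|+|G|-|J|$, whose vacant set $V'$ satisfies
\begin{equation}\label{trace}
V'\cap G=\big((V\cap W)+e_i\big)\cup J,
\end{equation}
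in such a way that $(\pi,J)$ is determined by $(\pi',G,i)$.
\end{lemma}

\proof Let $D$ be the set of vacant cells lying below a cell of $W$, and let $B$ be the set of cells of $\pi$ lying above a cell of $G$. For every $j$,
\begin{equation}\label{closed}
u\in D,~\ell(u)<m~\Rightarrow~u+e_j\in D;\qquad
u\in B,~\ell(u)>m+1~\Rightarrow~u-e_j\in B.
\end{equation}
Indeed, in the first case the cells of $X$ above $u$ are vacant and connected by links, so by (\ref{inout}) they all lie in $W$. In the second case the cells of $Y$ below $u$ are not vacant and are connected by links, so they all lie in one hole; recall also that $G\subset\BZ_+^d$.

Define
$$V':=\Big(V\setminus\big(D\cup G\cup(B+e_i)\big)\Big)\cup(D+e_i)\cup J.$$
Then (\ref{trace}) holds, and $V'\subset V$ because $J\subset N(A)$. We check that $u\in V'$ implies $u+e_j\in V'$.

Suppose first that $\ell(u)\leq m$. If $u\in D+e_i$, then $u+e_j\in D+e_i$ by (\ref{closed}). If $u\in V\setminus D$, then $u+e_j$ lies in $V\setminus D$ when $\ell(u)<m$, and in $V\cap H$ when $\ell(u)=m$, by (\ref{inout}).

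Now let $\ell(u)\geq m+1$. We need to exclude $u+e_j=b+e_i$ with $b\in B$. If $\ell(u)=m+1$, such a cell $b$ lies in a hole, so $u-e_i=b-e_j\in W\setminus V$. This contradicts (\ref{trace}). If $\ell(u)>m+1$, then $u-e_i=b-e_j\in B$ by (\ref{closed}), which contradicts $u\in V'$.

Thus $\pi':=\BZ_+^d\setminus V'$ is a diagram. On the levels up to $m+1$ the vacant cells $D\cup(V\cap G)$ are replaced by their subset $(D+e_i)\cup J$, so the diagram gains $|V\cap G|-|J|$ cells. On the higher levels, the part $B\setminus Y$ of the diagram lying above $G$ is replaced by its superset $B+e_i$, a gain of $|\pi\cap G|$ cells. This proves the formula for the size.

Finally, $G$ determines $W$. Then (\ref{trace}) determines $J$ and $D\cap X=V\cap W$. The cells of $V'$ below $W$ form the set $(D\setminus X)+e_i$. The cells of $\pi'$ above $G$ with level at least $m+2$ form the set $B+e_i$. So $D$ and $B$ are determined, and with them $\pi$.
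\endpf

\section{Approximation of the hulls}

By Lemma \ref{shift}, a given hull carries a penalty $2^{-t}$. Instead of summing this over all hulls, we group the hulls in a small number of classes. In this section and in the proof of Theorem \ref{peierls} the constants in $O(\cdot)$ are absolute. We put $\psi:=\sqrt d$.

A pair of sets $S\subset X$, $F\subset Y$ {\it approximates} the hull $(W,G)$ if
\begin{itemize}
\item[(a)] $W\subset S$ and $F\subset G$,
\item[(b)] every $x\in S$ has at most $\psi$ neighbours outside $F$,
\item[(c)] every $y\in Y\setminus F$ has at most $\psi$ neighbours in $S$.
\end{itemize}
This notion, and Step 3 in the next proof, are taken from Sapozhenko's method \cite{Sap, GK}.

\begin{lemma}\label{cover}
For every $t$ and $y_0\in Y$ there is a family of at most $\exp(O(t\psi^{-1}\log d))$ pairs $(S,F)$ which contains an approximation of every hull with excess $t$ having $y_0$ as a boundary vertex.
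\end{lemma}

\proof We construct $(S,F)$ from a short record of the hull, and count the possible records. Let $f$ be the indicator function of $W\cup G$.

{\it Step 1: locating the boundary.} Record a maximal set of boundary vertices which contains $y_0$ and has mutual distances greater than $20$. By Lemma \ref{geom}(i),(iii) it has at most $2t/d$ elements. By Lemma \ref{geom}(iv) it is connected under steps of length at most $43$. So there are at most $\exp(O(td^{-1}\log d))$ possibilities. Let $Z$ be the set of vertices within distance $20$ of the recorded ones. Then $Z$ contains all boundary vertices, and $|Z|\leq td^{20}$.

Delete from $\Gamma$ the edges with both ends in $Z$, and call the resulting connected components {\it atoms}. There are at most $|Z|$ atoms. The function $f$ is constant on each of them, and vanishes on the infinite ones. Suppose that $b$ edges of $\Gamma$ leave a finite atom. In either of the two levels, the atom meets at most $b$ lines in direction $e_i-e_d$, since the two-step path leaving its last cell on such a line contains one of these edges. By the Loomis--Whitney inequality the atom has at most $2b^2$ vertices.

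The sum of $b$ over all atoms is at most $d|Z|$. So at most $td^{-2}$ finite atoms have $b\geq d^{23}$, and we record the values of $f$ on these. Let $Z'$ be the union of the remaining finite atoms. Now $f$ is known outside $Z'$, and $|Z'|\leq td^{67}$.

{\it Step 2: a rough approximation.} Let $P$ be the transition operator of the simple random walk on $\Gamma$, and let $k:=140$. By Lemma \ref{geom}(i), $\|Pf-f\|_1=2t$. Therefore
\begin{equation}\label{smooth}
\|P^kf-f\|_2^2\leq\|P^kf-f\|_1\leq2kt.
\end{equation}
The walk returns after $2k$ steps only if its $k$ downward directions are a rearrangement of its $k$ upward directions. Hence for every vertex $u$
$$\|P^k{\bf 1}_{\{u\}}\|_2^2=P^{2k}(u,u)\leq k!\,d^{-k}.$$

Form a set $\Sigma$ by selecting the vertices of $Z'\cap(W\cup G)$ independently with probability $d^{-69}$. Let $\tilde f$ equal $f$ outside $Z'$, and $d^{69}{\bf 1}_\Sigma$ on $Z'$. The values of $\tilde f-f$ are independent and centred, so for large $d$
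$$\BE\|P^k(\tilde f-f)\|_2^2\leq|Z'|\,d^{69}\,k!\,d^{-k}\leq t,\qquad\BE|\Sigma|\leq td^{-2}.$$
By Markov's inequality there is a choice of $\Sigma$ with $\|P^k(\tilde f-f)\|_2^2\leq3t$ and $|\Sigma|\leq3td^{-2}$. Record it. By (\ref{binom}) there are at most $\exp(O(td^{-2}\log d))$ possibilities. The record now determines the set
$$\widehat G:=(G\setminus Z')\cup\{y\in Y\cap Z':P^k\tilde f(y)>1/2\}.$$
By (\ref{smooth}) we have $\|P^k\tilde f-f\|_2^2=O(t)$, whence $|\widehat G\,\triangle\,G|=O(t)$.

{\it Step 3: refinement.} Start with $F_1=\widehat G$. As long as some $x\in W$ has more than $\psi$ neighbours outside $F_1$, record $x$ and add $N(x)$ to $F_1$. This stops after $O(t/\psi)$ steps. Let $S_1\supset W$ be the set of cells in $X$ with at most $\psi$ neighbours outside $F_1$. Counting the edges between $S_1\setminus W$ and $F_1$ gives
$$(d-\psi)\,|S_1\setminus W|\leq dt+d\,|\widehat G\setminus G|,$$
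so $|S_1\setminus W|=O(t)$.

Next start with $S_2=S_1$. As long as some $y\in H$ has more than $\psi$ neighbours in $S_2$, record $y$ and delete $N(y)$ from $S_2$. No cell of $W$ is deleted, so this also stops after $O(t/\psi)$ steps. Let $F_2$ be the set of cells in $Y$ with more than $\psi$ neighbours in $S_2$. Then $F_2\subset G$. Each cell of $G\setminus F_2$ is incident to at least $d-\psi$ boundary edges, so $|G\setminus F_2|\leq2t$.

Finally, run the first procedure again, starting from $F_2$. After $O(t/\psi)$ steps it ends with a set $F$ such that $F_2\subset F\subset G$. Let $S$ be the set of cells of $S_2$ with at most $\psi$ neighbours outside $F$. The pair $(S,F)$ satisfies (a), (b) and (c).

This pair is determined by $\widehat G$ and the three sets of recorded vertices. All these vertices are within distance $2$ of $Z\cup Z'$, so they belong to a known set of size at most $td^{70}$. By (\ref{binom}) the three sets can be chosen in at most $\exp(O(t\psi^{-1}\log d))$ ways. Multiplying the counts from the three steps proves the lemma.
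\endpf

We note some consequences of (a), (b) and (c). Every vertex of $G\setminus F$ or $S\setminus W$ is incident to at least $d-\psi$ boundary edges, so each of these sets has at most $2t$ elements. Hence at most $2\psi t$ edges join $S$ to $H$, and at most $2\psi t$ edges join $S$ to $G\setminus F$. Counting the edges which leave $S$, we obtain
\begin{equation}\label{conseq}
|N(S)\setminus F|\leq4\psi t,\qquad|S|\leq|F|+\frac{4t}{\psi},\qquad
\min_i|(S+e_i)\cap H|\leq\frac{2t}{\psi}.
\end{equation}

\section{The gap in droplet sizes and the facet}

\begin{theorem}\label{peierls}
Let $d\geq d_0$. Fix integers $n,t,g$ and a cell $y_0$. The number of diagrams in $\BY_n$ with a droplet whose hull has excess $t$, satisfies $|G|\leq g$, and has $y_0\in G$ as a boundary vertex, is at most
$$\exp\left(-\frac{t}{4d^{1/4}}\right)\sum_{v=0}^g p(n+v).$$
\end{theorem}

\proof Write $Q$ for the sum on the right, and put $\delta:=d^{-1/4}$. For each diagram in question choose one such droplet, and an approximation $(S,F)$ of its hull from Lemma \ref{cover}. We fix $(S,F)$ and count the diagrams assigned to it, in two cases.

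Suppose first that $|G\setminus F|\leq\delta t$. Since $G\setminus F\subset N(S)\setminus F$, by (\ref{conseq}) and (\ref{binom}) there are at most $\exp(O(\delta t\log d))$ possibilities for $G$. Fix $G$, and apply Lemma \ref{shift} with $i=1$ and all $2^t$ sets $J$. The map $(\pi,J)\mapsto\pi'$ is injective, and $n\leq|\pi'|\leq n+g$. So this case contributes at most
$$2^{-t}\exp(O(\delta t\log d))\,Q$$
diagrams.

Suppose now that $|G\setminus F|>\delta t$. Then (\ref{conseq}) gives $|G|-|S|\geq\delta t/2$. Choose $i$ such that $E:=\{x\in S:x+e_i\in H\}$ has at most $2t/\psi$ elements. Since $E+e_i\subset N(S)\setminus F$ and $t\geq d/2$, there are at most $\exp(O(t\psi^{-1}\log d))$ possibilities for $(i,E)$. Fix this pair, and apply Lemma \ref{shift} with the sets
$$J\subset G\setminus(S+e_i).$$
For each $\pi$ there are at least $2^{\delta t/2}$ of them.

The map $(\pi,J)\mapsto\pi'$ is again injective, although $G$ has not been fixed. Indeed, by (\ref{trace}) and the restriction on $J$,
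$$V\cap W=\{x\in S\setminus E:\ x+e_i\in V'\}.$$
So $\pi'$ determines $V\cap W$. Since $N(A)\subset N(V\cap W)\subset G$, the set $H$ is the infinite component of $Y\setminus N(V\cap W)$. Thus $\pi'$ determines $G$, and then $(\pi,J)$ by Lemma \ref{shift}. This case contributes at most
$$2^{-\delta t/2}\exp(O(t\psi^{-1}\log d))\,Q$$
diagrams.

It remains to add the two bounds and multiply by the number of pairs $(S,F)$. As $d\to\infty$ we have $\delta\log d\to0$ and $\psi^{-1}\log d=o(\delta)$. Since $(\log2)/2>1/4$, the result is at most $e^{-\delta t/4}Q$ for $d\geq d_0$.
\endpf

From now on $d\geq d_0$ is fixed and $n\to\infty$. Put
$$\alpha:=1-\frac4d+\frac1{d^2},\qquad{\rm so~that}\qquad
\alpha<\frac{(d-1)(d-2)}{d(d+1)}=1-\frac4d+\frac6{d(d+1)}.$$
Call $\pi\in\BY_n$ {\it regular} if no droplet at a level $m\leq n$ has size in the interval $[\log^2n,\,n^\alpha]$.

\begin{corollary}\label{gap}
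For $d\geq d_0$ and every $K$, the proportion of diagrams in $\BY_n$ which are not regular is $O(n^{-K})$.
\end{corollary}

\proof By Lemma \ref{geom}(ii), a droplet of the forbidden size has $(\log n)^{3/2}\leq t\leq dn^\alpha$ and $|G|\leq g:=\lfloor t^{(d-1)/(d-2)}\rfloor$. By the choice of $\alpha$, uniformly in this range of $t$,
$$g\,k_n^{-1/(d+1)}\leq t\left(t\,k_n^{-(d-2)/(d+1)}\right)^{1/(d-2)}=o(t).$$
Theorem \ref{peierls} and Lemma \ref{ratio} show that, for given $t$ and $y_0$, the proportion of diagrams with such a droplet is at most $e^{-ct}$. Now sum over $t$ and over the at most $(n+2)^d$ positions of $y_0$.
\endpf

For $\pi\in\BY_n$ let $M(\pi)$ be the lowest level carrying a droplet of size at least $\log^2n$. This is the position of the facet. A vacant cell at level $h$ has $\binom{j+d-1}{d-1}$ cells above it at level $h+j$, all in one droplet. Hence
\begin{equation}\label{Mh}
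h(\pi)\leq M(\pi)\leq h(\pi)+C(\log n)^{2/(d-1)}.
\end{equation}

The next theorem expresses flatness without reference to droplets. Recall that all levels below $h(\pi)$ are completely filled.

\begin{theorem}\label{facet}
Let $d\geq d_0$, let $\pi$ be uniform on $\BY_n$, and let $\Phi$ be the set of its vacant cells at level $h(\pi)+\lceil(\log n)^{3/d}\rceil$.
\begin{itemize}
\item[\rm(i)] With probability tending to $1$, we have $|\Phi|\geq n^{1-4/d}$.
\item[\rm(ii)] For every $\eta>0$ there are $\gamma>0$ and a set of integers of upper density at most $\eta$ such that, as $n\to\infty$ outside this set, with probability tending to $1$ the convex hull of $\Phi$ contains at least $\gamma n^{1-1/d}$ cells.
\end{itemize}
\end{theorem}

\proof By (\ref{Mh}) and Lemma \ref{depth}, for large $n$ the level of $\Phi$ lies between $M(\pi)+1$ and $n$. So $\Phi$ contains translates of $A$ and of $N(A)$, where $A$ is a droplet of size at least $\log^2n$ at level $M(\pi)$. If $\pi$ is regular then $|A|>n^\alpha$, which proves (i).

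For (ii), call $n$ exceptional if $p(n+v)>p(n)\exp(\lambda vn^{-1/d})$ for some $1\leq v\leq n$. Going from left to right, cover the exceptional integers in $[L,2L)$ by disjoint intervals $[n,n+v)$ of this kind. Their total length is at most
$$\lambda^{-1}(2L)^{1/d}\log p(4L)\leq CL/\lambda.$$
So for large $\lambda$ the exceptional integers have upper density at most $\eta$.

Let $n$ be not exceptional. Consider a droplet of size at least $\log^2n$, at a level at most $n$, whose hull has $|G|=g\leq\gamma n^{1-1/d}$. By Lemma \ref{geom}(ii) we have $t\geq(\log n)^{3/2}$ and, for small $\gamma$,
$$\lambda gn^{-1/d}\leq\lambda\gamma^{1/(d-1)}\,t\leq\frac{t}{8d^{1/4}}.$$
Summing the bound of Theorem \ref{peierls} over $t$, $g$ and $y_0$ shows that with probability tending to $1$ there is no such droplet. Then the hull of $A$ has $|G|>\gamma n^{1-1/d}$.

Finally, $G$ lies in the convex hull of $N(A)$. Indeed, from a cell of $Y$ outside this convex hull one can move to infinity in a direction $e_i-e_j$ along which a separating linear functional increases.
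\endpf

\section{Non-existence of growth rules}

We can now prove the main result. It applies to uniform marginals (the case $K=0$), and also to marginals with polynomially bounded density relative to the uniform distribution. No Markov property is assumed.

\begin{theorem}\label{main}
For every $d\geq d_0$ there is an integer $\Lambda$ with the following property. Let $\Pi_n\in\BY_n$, $n\geq1$, be random diagrams on a common probability space. Suppose that for some $K$ and all large $n$
$$\BP[\Pi_n=\pi]\leq\frac{n^K}{p(n)},\qquad\pi\in\BY_n.$$
Then almost surely, for every sufficiently large integer $L$, there is $n\in[L,\Lambda L)$ such that
$$|\Pi_n\setminus\Pi_{n+1}|\geq n^{1-4/d}.$$
\end{theorem}

\proof Write $M_n:=M(\Pi_n)$. By Corollary \ref{gap}, Lemma \ref{depth}, (\ref{Mh}) and the Borel--Cantelli lemma, almost surely for all large $n$ the diagram $\Pi_n$ is regular and
$$cn^{1/d}\leq M_n\leq Cn^{1/d}.$$
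Choose $\Lambda$ with $c\Lambda^{1/d}>C$. Then $M_{\Lambda L}>M_L$ for all large $L$, so $M_{n+1}>M_n$ for some $n\in[L,\Lambda L)$.

Fix such an $n$ and consider the level $M_n$. By regularity, $\Pi_n$ has a droplet $A$ at this level with $|A|>n^\alpha$. On the other hand, all droplets of $\Pi_{n+1}$ at this level have size less than $\log^2(n+1)$.

Let $j:=|A\cap\Pi_{n+1}|$. Each component of $A\setminus\Pi_{n+1}$ lies in a droplet of $\Pi_{n+1}$, so $j\geq1$. Since $A$ is connected and a cell is linked to fewer than $d^2$ others, there are at most $jd^2$ such components. Therefore
$$n^\alpha<j+jd^2\log^2(n+1).$$
As $\alpha>1-4/d$, for large $n$ we conclude that
$$|\Pi_n\setminus\Pi_{n+1}|=|\Pi_{n+1}\setminus\Pi_n|-1\geq j-1\geq n^{1-4/d}.$$
\endpf

\begin{corollary}\label{nomatch}
For $d\geq d_0$ and every sufficiently large $L$, the normalised matching property {\rm(\ref{NMP})} fails for some $n\in[L,\Lambda L)$. In particular, there is no size from which on uniform $d$-dimensional diagrams can be grown one cell at a time.
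\end{corollary}

\proof Construct a Markov chain with uniform marginals, using a growth step at every rank where one exists and independent sampling at the other ranks. Apply Theorem \ref{main} to this chain.
\endpf

We do not claim that the exponent $1-4/d$ is optimal. The natural scale for the leaps is the size $n^{1-1/d}$ of one layer of the diagram.

\section{Growth in continuous time}\label{ctime}

Finally, let $d\geq2$ be arbitrary. The counterpart of the pascalised permutation of \cite{GS} is the diagram with distribution
$$P_q(\pi):=\frac{q^{|\pi|}}{\sum_{n\geq0}p(n)q^n},\qquad0\leq q<1.$$
The series converges by (\ref{order}). Given its size, this diagram is uniform. We use $q$ as the time parameter; the time scale of \cite{GS} is obtained by setting $q=1-e^{-s}$. The following complement to Theorem \ref{main} is a simple consequence of classical inequalities.

\begin{theorem}\label{cont}
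For every $d\geq2$ there is a non-explosive Markov jump process $(\Pi(q),\,0\leq q<1)$, starting from the empty diagram, such that each jump adds one cell and $\Pi(q)$ has distribution $P_q$ for every $q$.
\end{theorem}

\proof Let $\cal U$ be a set of diagrams closed under adding cells. The diagrams within a cube form a finite distributive lattice, on which the weight $q^{|\pi|}$ is log-modular. By the FKG inequality \cite{FKG}, increasing functions are positively correlated under this weight. Letting the cube grow, we get for $q>0$
$$\frac{\partial}{\partial q}P_q({\cal U})=q^{-1}\,{\rm cov}\,({\bf 1}_{\cal U},|\pi|)\geq0.$$
So the negative part of the signed measure $\partial P_q/\partial q$ is stochastically dominated by its positive part, which has the same finite mass. By Strassen's theorem \cite{Strassen} the two parts can be coupled on pairs $\pi\subset\pi'$. Route the mass of each pair along a sequence of single-cell additions. This gives a nonnegative flow $\varphi_q$ on such additions, whose net inflow at $\pi$ is $\partial P_q(\pi)/\partial q$.

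For any such flow, the total amount passing from $\BY_n$ to $\BY_{n+1}$ equals $\frac{\partial}{\partial q}P_q[\,|\pi|>n]$. This is $O(q^n)$ for fixed $n$ and $q$ bounded away from $1$. Hence these flows form a nonempty compact set in the product topology, with closed graph in $q$, and we may choose $\varphi_q$ measurably.

Let the process jump from $\pi$ to $\pi'$ at rate $\varphi_q(\pi,\pi')/P_q(\pi)$. For each $\pi$ the rates are bounded as long as $q$ stays away from $1$. The forward equations can be solved uniquely by induction on $|\pi|$, and $P_q$ satisfies them. So $P_q$ gives the state probabilities of the minimal process. Since they sum to $1$, there is no explosion.
\endpf

In the continuous-time CRP the sequence of permutations is independent of the process of their degrees, and this is what lets one return to discrete time. If the same independence held for $\Pi(\cdot)$, its jump chain would have uniform marginals. By Corollary \ref{nomatch}, for $d\geq d_0$ no process as in Theorem \ref{cont} has this property.

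\end{document}
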